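# Learning Nash Equilibria in Factored Markov Games from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study general-sum Markov games with $M$ players and a factored transition kernel. Existing sample complexity bounds for these games are polynomial in $M$, because they add up the estimation errors of the $M$ factors. We show that equilibrium learning need not pay for this sum. If the features are known and every local transition can be sampled, then $\mathrm{poly}(H,1/\varepsilon,\log M)$ draws from each local transition suffice to learn an $\varepsilon$-Nash equilibrium. Here $H$ is the horizon, and logarithms of the local problem sizes are omitted. Rewards are arbitrary functions of the global state and joint action, and deviating players see the entire history. In contrast, $\Omega(M)$ samples are necessary to maximize a common reward, to use the empirical model, or to handle unknown features. Our main tool is a theorem on mixtures of product distributions: if no event of non-negligible probability noticeably changes the law of a few samples, then the mixture remains concentrated after conditioning on an entire sample. The result is statistical. The learner is not computationally efficient, and its policy depends on the history.

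## 1 Introduction

Systems with many interacting agents, such as traffic networks, have state and joint action spaces of exponential size. Their dynamics are often much simpler, since each agent's next local state is drawn from a distribution determined by its surroundings. Ni et al. (2022) captured this structure with low-rank factored Markov games. They learn an equilibrium from $\tilde O(M^4H^6d^{2(L+1)^2}\tilde A^{2(L+1)}/\varepsilon^2)$ episodes, where $d$ is the local rank, $L$ the neighborhood size, and $\tilde A$ the number of actions of one player.

A polynomial in $M$ is still a serious cost when the system is large. Each episode supplies a new observation for every agent, so one may hope that additional agents are almost free. The difficulty is that with $n\ll M$ samples, the estimated and true laws of a single global transition are typically almost disjoint. An equilibrium of the estimated model can exploit the difference, and so can a deviating player who watches the global state. This leads to the following question:

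> *Can an equilibrium be learned from far fewer samples than there are players, even though the transition kernel cannot?*

We answer the question affirmatively. Our contributions are as follows.

1. We give a learner that finds an $\varepsilon$-Nash equilibrium with sample complexity polynomial in $H$ and $1/\varepsilon$ and polylogarithmic in $M$ (Theorem 4.1). It needs no locality or smoothness of rewards, no weak coupling, and no restriction on deviations.
2. We prove that concentration of a mixture of product distributions survives conditioning on a sample (Theorem 4.2). This replaces the union bound over global states, which alone would cost a factor $M$.
3. We show that three closely related tasks need $\Omega(M)$ samples already at $H=2$ (Theorem 4.3). In particular, a polynomial dependence on $M$ cannot be removed from the setting of Ni et al., where the features are unknown.

### 1.1 Related Works

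**Markov games.** V-learning finds coarse correlated equilibria without paying for the joint action space, but is polynomial in the number of global states (Jin et al., 2021; Song et al., 2021). Its extensions to function approximation assume closure conditions on marginal value functions (Wang et al., 2023; Cui et al., 2023). Games with independent chains have been studied for policies that see only the player's own state (Qin and Etesami, 2023; Zhang et al., 2023).

The closest work is Ni et al. (2022), whose factored model extends factored MDPs (Kearns and Koller, 1999). They also learn the features and explore, whereas we assume known features and local coverage. Even under our assumptions, the best bound we know from existing techniques is linear in $M$ (Lemma D.1).

**Adaptive data analysis.** Planning in a learned model is a form of adaptive data reuse (Dwork et al., 2015; Bassily et al., 2016). Elder (2016) introduced the Bayesian version of this problem and showed that the posterior mean can fail. We follow his viewpoint, and we measure overfitting by mutual information as in Russo and Zou (2016). In a Markov game the queries also depend on fresh samples, through the state. Theorem 4.2 addresses this dependence.

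**Decomposition and localization of measures.** Splitting a measure into concentrated pieces at small entropy cost appears in Austin (2018) and Eldan (2020). Lemma B.1 is a finite-sample variant of reverse hypercontractivity (Mossel et al., 2013). Lemma C.2 iterates a Poincaré-type inequality over derivatives, as in higher-order concentration (Adamczak and Wolff, 2015). The last step of Theorem 4.2 uses the known passage from covariance bounds to variance conservation (Anari et al., 2020; Chen and Eldan, 2022), followed by the tail argument of Gromov and Milman (1983). Our new step is to obtain those covariance bounds from a property of the unconditioned mixture.

## 2 Problem Settings

A game has $M$ players, horizon $H$, and states $s=(s_1,\dots,s_M)$. Each local state takes at most $\tilde S$ values, and each player has between $2$ and $\tilde A$ actions. The initial distribution and the rewards $r_{h,i}(s,\boldsymbol a)\in[0,1]$ are known and arbitrary.

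### 2.1 Solution Concepts

A policy $\pi_i$ maps the history of global states and joint actions to a distribution over player $i$'s actions. In a product policy $\pi$, the players randomize independently. Let $v_i(\pi)$ be the expected total reward of player $i$.

**Definition 2.1 (NE).** The gap of $\pi$ is $\max_i\max_{\mu_i}\{v_i(\mu_i,\pi_{-i})-v_i(\pi)\}$, where $\mu_i$ ranges over all policies. A product policy with gap at most $\varepsilon$ is an $\varepsilon$-Nash equilibrium. A possibly correlated policy with gap at most $\varepsilon$ is an $\varepsilon$-coarse correlated equilibrium (CCE).

### 2.2 Factored Markov Games

**Definition 2.2.** The game is *factored* if there are known decoders $\psi_{h,j}(s,\boldsymbol a)\in[d]$ and unknown distributions $w_{h,j,z}$ on local states such that
$$P_h(s'\mid s,\boldsymbol a)=\prod_{j=1}^M w_{h,j,\psi_{h,j}(s,\boldsymbol a)}(s'_j).$$
We call each triple $(h,j,z)$ a *source*.

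When $\psi_{h,j}$ depends on $a_j$ and $L$ neighboring states, this is the model of Ni et al. with known one-hot features. It includes every tabular factored game, with $d=\tilde S^L\tilde A$.

**Learning objective.** A *sweep* is one independent draw from every source. We want an $\varepsilon$-Nash equilibrium from few sweeps.

Suppose a known policy visits each source with probability at least $1/C_{\rm cov}$. By a Chernoff bound, $C_{\rm cov}(2n+8\ln(HMd/\delta))$ episodes then supply $n$ sweeps with probability $1-\delta$. The same holds for calls to a simulator at each step. In a tabular factored game, uniformly random calls give $C_{\rm cov}\le\tilde S^L\tilde A$, which does not depend on $M$.

## 3 Algorithm Description

We describe the learner for a finitely supported prior on $w$. A minimax argument then removes the prior. The parameters $\alpha,B,\tau,\gamma,\kappa,K,\iota$ are set in Appendix D.

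### 3.1 Model Learning

We first express the randomness through independent bits. A *record* gives each source $\tau$ slots. Each slot receives an independent $\mathrm{Poisson}(\gamma)$ number of draws from the source. Each pair (slot, local state) is also marked independently with probability $\kappa$.

The record's *array* $x\in\{0,1\}^N$ has one bit for each source, slot and local state. The bit is one if that state was drawn in that slot, or if the pair is marked. By Poisson thinning the bits are independent, with means $1-(1-\kappa)e^{-\gamma w_{h,j,z}(\cdot)}$. We write $\theta$ for the vector of means, $p_\theta$ for the law of $x$, and $x_h$ for the bits of step $h$. A source is *decoded* as the first local state with a one in its earliest nonzero slot, with a fixed default if there is none.

**Definition 3.1.** A distribution of $\theta$ is *$(K,\iota)$-flat* if conditioning $\theta$ on any event of probability at least $\iota$ changes the joint law of $K$ samples from $p_\theta$ by at most $1/5$ in total variation.

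The learner computes a randomized statistic $Y$ of the data for which the posterior of $\theta$ given $Y$ is flat (Proposition B.3). Its model is the law $q$ of a fresh array given $Y$. This model is in general not a product distribution.

### 3.2 Planning

Consider an auxiliary game in which the whole array $x_h$ is revealed after step $h$. Its history $y_h$ consists of the initial state and $(\boldsymbol a_1,x_1,\dots,\boldsymbol a_{h-1},x_{h-1})$. States are obtained by decoding. We solve this Bayes-adaptive game (cf. Duff, 2002) backwards, from $V_{H+1,i}=0$:
$$Q_{h,i}(y_h,\boldsymbol a)=r_{h,i}(s(y_h),\boldsymbol a)+\mathbb E_q[V_{h+1,i}(y_h,\boldsymbol a,x_h)\mid x_{<h}].$$
Let $\sigma_h(y_h)$ be a Nash equilibrium of this stage game when each player must put weight at least $\alpha$ on the uniform distribution. Let $V_{h,i}(y_h)$ be player $i$'s payoff under it.

The real game reveals only one draw from each source that is used. To fill in the rest, the learner keeps $B$ unused records, and independent uniformly random functions $c_h$ from joint actions to $[B]$. The joint action thus acts as a jointly controlled lottery (Aumann and Maschler, 1995).

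**Algorithm 1.**

1. Compute $Y$ and $q$.
2. Compute $\sigma$ by backward induction.
3. Output the following product policy $\hat\pi$. At step $h$, play $\sigma_h(y_h)$. After seeing $\boldsymbol a_h$ and the next state, take stored record number $c_h(\boldsymbol a_h)$. For each of the $M$ sources just used, replace its first draw by the observed local state. Let $x_h$ be the resulting step-$h$ bits.

## 4 Theoretical Results

**Theorem 4.1 (PAC guarantee).** Let $\varepsilon,\delta\in(0,1/2)$ and $\Lambda=H\ln\tilde A+\ln(HMd\tilde S/(\varepsilon\delta))$. There is a learner that uses
$$O\!\left(\frac{H^4\Lambda^{29}}{\varepsilon^2}+\frac{H^6\Lambda^2}{\varepsilon^3}\right)$$
sweeps and, for every $w$, outputs an $\varepsilon$-Nash equilibrium with probability at least $1-\delta$.

The number of players enters only through $\ln M$. We have not tried to optimize the exponents.

Flatness protects a short list of tests chosen after $q$ is known. This is not enough in a Markov game. The relevant test depends on the history, and the history carries on the order of $M$ new bits. The next theorem closes this gap.

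**Theorem 4.2 (Concentration survives conditioning).** Let $\kappa,\alpha,\delta\in(0,1/2)$ and $\Lambda_0=\ln(N/(\kappa\alpha\delta))$. There are $K=O(\Lambda_0^7/\alpha^2)$ and $\iota=e^{-O(\Lambda_0^3)}$ with the following property. Suppose $\theta$ has a finitely supported $(K,\iota)$-flat distribution on $[\kappa,1-\kappa]^N$, and $x\sim p_\theta$. For any $I\subseteq[N]$ and any $f:\{0,1\}^I\times\{0,1\}^N\to[0,1]$, the variable $F=\mathbb E_{x'\sim p_\theta}f(x_I,x')$ satisfies
$$\Pr\big(|F-\mathbb E[F\mid x_I]|>\alpha\big)\le\delta .$$

The test may depend on $x_I$ in an arbitrary way. The proof shows that, under flatness, taking a posterior expectation nearly preserves Fourier degree. Posterior resampling therefore stays among low-degree functions for many steps, and on those functions it contracts. This bounds the posterior covariance of $\theta$ in operator norm.

**Theorem 4.3 (Lower bounds).** For all sufficiently large $M$, there are games with at most $M+1$ players, $H=d=\tilde A=2$ and $L=1$ for which the following hold.

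- **(a) Common reward.** Every learner using at most $M/3200$ sweeps has worst-case expected suboptimality at least $1/4$.
- **(b) Empirical model.** Replace each source by its empirical distribution from $1\le n\le M/144$ sweeps. With probability at least $4/5$, every exact CCE of this model has true gap at least $1/3$.
- **(c) Unknown features.** Suppose $w$ is known, but each decoder is only known to lie in a class of size $M$. Every learner making at most $M/2$ simulator calls has worst-case expected gap at least $1/25$, even if it may output a correlated policy.

Theorems 4.1, 4.2 and 4.3 are proved in Appendices D, C and E, respectively.

## 5 Discussion and Future Works

With known features and local coverage, an equilibrium of a factored game needs exponentially fewer samples, as a function of $M$, than an optimal joint policy. It remains open whether the output can be made Markov and whether the exponents can be made small. Computing Nash equilibria is hard even in known games, so efficient algorithms should first be sought for correlated equilibria under additional structure.

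## References

- Adamczak, Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *PTRF*.
- Anari, Liu, Oveis Gharan (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*.
- Aumann, Maschler (1995). *Repeated Games with Incomplete Information*.
- Austin (2018). Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*.
- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Chen, Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Cui, Zhang, Du (2023). Breaking the curse of multiagents in a large state space. arXiv:2302.03673.
- Duff (2002). *Optimal Learning*. PhD thesis, UMass Amherst.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
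- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *PTRF*.
- Elder (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.
- Gromov, Milman (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
- Jin, Liu, Wang, Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Kearns, Koller (1999). Efficient reinforcement learning in factored MDPs. *IJCAI*.
- Mossel, Oleszkiewicz, Sen (2013). On reverse hypercontractivity. *GAFA*.
- Ni, Song, Zhang, Jin, Wang (2022). Representation learning for general-sum low-rank Markov games. arXiv:2210.16976.
- Qin, Etesami (2023). Scalable and independent learning of Nash equilibrium policies in $n$-player stochastic games with unknown independent chains. arXiv:2312.01587.
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
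- Song, Mei, Bai (2021). When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184.
- Wang, Liu, Bai, Jin (2023). Breaking the curse of multiagency. arXiv:2302.06606.
- Zhang, Zhang, Konda, Ferguson, Marden, Li (2023). Markov games with decoupled dynamics. arXiv:2304.03840.

## A Additional Notations

All priors have finite support. The symbols $\mathbb E_\theta$, $\Pr_\theta$ and $\mathrm{Var}_\theta$ condition on $\theta$. Mutual information is written $\mathcal I$ and measured in nats. A *fresh* sample is independent of everything else given $\theta$. Auxiliary symbols are local to each appendix.

## B Analysis of Model Learning

Here $p_\theta=\bigotimes_jp_{\theta,j}$ may be any product distribution on $\Sigma^N$, with $\Sigma$ finite. Fix $J\ge1$ and $\nu=1/(20NJ)$. Let the kernel $\mathsf N$ replace a symbol by a uniform one with probability $\nu$.

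For $0\le t\le J$, let $W_t$ consist of $t+1$ independent draws from $p_{\theta,j}\mathsf N^{J-t}$ for every $j$. It can be generated from $J+1$ samples. The kernel $\mathsf K_t$ acts independently on each coordinate $j$: it deletes a uniformly random draw and applies $\mathsf N$ to the others. For every $\theta$, it maps the law of $W_t$ to that of $W_{t-1}$. Put $\omega=J\ln(|\Sigma|/\nu)\ge1$ and $C=4(J+1)\omega$.

**Lemma B.1.** For every $\theta$, every $t\ge1$ and every nonzero $f\ge0$,
$$\mathbb E_\theta\ln(\mathsf K_tf)(W_t)\ \ge\ C\ln\mathbb E_\theta f(W_{t-1})^{1/C}.$$

*Proof.* By continuity assume $f>0$. We have $1+v+v^2/3\le e^v\le1+v+v^2$ on $[-1,1]$, and $\ln(1+v)\ge3v/4$ on $[0,1/3]$. Hence any variable $Z$ whose range has length at most $\omega$ satisfies
$$\ln\mathbb Ee^Z\ge\omega\ln\mathbb Ee^{Z/\omega}\ge\mathbb EZ+\frac{\mathrm{Var}Z}{4\omega},\qquad C\ln\mathbb Ee^{Z/C}\le\mathbb EZ+\frac{\mathrm{Var}Z}{C}.\tag{1}$$

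First let $N=1$. Put $g=\ln\mathsf N^{\otimes t}f$. The entries of $\mathsf N$ lie in $[\nu/|\Sigma|,1]$, so the range of $g$ has length at most $\omega$. Let $g_i$ be $g$ evaluated on $W_t$ without draw $i$, and let $\bar g$ be the average of the $t+1$ values $g_i$.

Each nonconstant Hoeffding component occurs in at most $t$ of the $g_i$. Cauchy–Schwarz therefore gives the classical bound $\mathrm{Var}\,\bar g\le\frac t{t+1}\mathrm{Var}\,g$. So the empirical variance of the $g_i$ has expectation at least $\mathrm{Var}\,g/(t+1)$. Since $\mathsf K_tf$ is the average of the $e^{g_i}$, (1) yields
$$\mathbb E\ln\mathsf K_tf\ge\mathbb Eg+\mathrm{Var}\,g/C\ge C\ln\mathbb E(\mathsf N^{\otimes t}f)^{1/C}\ge C\ln\mathbb Ef(W_{t-1})^{1/C}.$$
The last step is Jensen's inequality.

Now suppose the inequality holds for kernels $\mathsf K:u\mapsto v$ and $\mathsf K':u'\mapsto v'$ with independent inputs. Then
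$$\begin{aligned}\mathbb E_{u,u'}\ln\mathsf K\mathsf K'f&\ge C\,\mathbb E_{u'}\ln\mathbb E_v\exp\big(C^{-1}\ln\mathsf K'f(v,u')\big)\\&\ge C\ln\mathbb E_v\exp\big(C^{-1}\mathbb E_{u'}\ln\mathsf K'f(v,u')\big)\ge C\ln\mathbb E_{v,v'}f^{1/C}.\end{aligned}$$
The middle step is convexity of $\ln\mathbb E\exp$. Induction on $N$ completes the proof. ∎

**Lemma B.2.** Let $(\theta,Y,U)$ have a known finite joint law, and let $t\ge1$. From $Y$ and $m$ fresh copies of $W_{t-1}$ one can generate $U'$ such that, for fresh $W_t$ and $W_{t-1}$,
$$\mathcal I(U';\theta\mid Y)\le\mathcal I(U;\theta\mid Y),\qquad \mathcal I(U';W_t\mid Y)\ge\mathcal I(U;W_{t-1}\mid Y)-\frac Cm\mathcal I(U;\theta\mid Y).$$

*Proof.* Condition on $Y$ throughout. Let $Z=(Z_1,\dots,Z_m)$ be the copies, and draw $U'$ from the conditional law of $U$ given $Z$. Then $(Z,U')$ has the law of $(Z,U)$, so
$$\mathcal I(U';\theta,Z)=\mathcal I(U';Z)=\mathcal I(U;Z)\le\mathcal I(U;\theta).$$
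This proves the first claim. The $Z_l$ are independent given $\theta$ and play symmetric roles. So it also gives $\mathcal I(U';Z_1\mid\theta)\le\mathcal I(U;\theta)/m$.

Let $f(z)=\Pr(Z_1=z\mid U')/\Pr(Z_1=z)$. For each value of $U'$, the function $\mathsf K_tf$ has mean one under the marginal law of $W_t$. By the Donsker–Varadhan inequality, $\mathcal I(U';W_t)\ge\mathbb E\ln\mathsf K_tf(W_t)$.

Condition on $(\theta,U')$ and apply Lemma B.1. Then apply Donsker–Varadhan again, with the law of $Z_1$ given $(\theta,U')$. Averaging gives
$$\mathbb E\ln\mathsf K_tf(W_t)\ge\mathbb E\ln f(Z_1)-C\,\mathcal I(U';Z_1\mid\theta).$$
Finally, $\mathbb E\ln f(Z_1)=\mathcal I(U;W_{t-1})$. ∎

**Proposition B.3.** Let $\iota,\delta\in(0,1/2)$. For every prior on $[0,1]^N$ there is a randomized statistic $Y$ of $O(K\ln^7(NK/(\iota\delta)))$ arrays whose posterior is $(K,\iota)$-flat with probability at least $1-\delta$.

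*Proof.* Sum the arrays in groups of $K$. Each sum is a sample from a product distribution on $\Sigma^N$, with $\Sigma=\{0,\dots,K\}$, and is sufficient for its group. It is therefore enough to prove flatness for one such sample.

Define
$$\Gamma_t(Y,\eta)=\sup_U\{\mathcal I(U;W_t\mid Y)-\eta\,\mathcal I(U;\theta\mid Y)\},$$
where $U$ is any finite variable jointly distributed with $(\theta,Y)$, and $W_t$ is fresh. This quantity is nondecreasing in $t$ and nonincreasing in $\eta$. For constant $Y$, we have $\Gamma_J(Y,0)\le(J+1)N\ln|\Sigma|$. Put $\eta_*=1/(100\ln(e/\iota))$ and $m=\lceil CJ/\eta_*\rceil$.

Suppose $\Gamma_t(Y,\eta)\le g$, and let $\eta'=\eta+\eta_*/J$. We construct $Y'$ with $\Gamma_{t-1}(Y',\eta')\le g/2$. If $Y$ itself qualifies, keep it. Otherwise take $U$ whose objective in $\Gamma_{t-1}(Y,\eta')$ exceeds $g/2$. Lemma B.2 produces $U'$ with
$$\mathcal I(U';W_t\mid Y)-\eta\,\mathcal I(U';\theta\mid Y)\ge g/2 .$$
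For every $U''$, the pair $(U',U'')$ has objective at most $g$ in $\Gamma_t(Y,\eta)$. By the chain rule, $\Gamma_t((Y,U'),\eta)\le g/2$. So $Y'=(Y,U')$ qualifies.

Choose $J=O(\ln(NK/(\iota\delta)))$ so that $J$ such steps give $\Gamma_0(Y,\eta_*)\le\iota\delta/100$. They use at most $J(J+1)m$ groups, which gives the stated sample bound.

For each value of $Y$ whose posterior is not flat, let $U$ indicate a violating event, of posterior probability $p\ge\iota$. For the other values let $U=0$. For every $\theta$, the law of $W_0$ is within $1/20$ of that of a true sample. Hence the event shifts the law of $W_0$ by at least $1/10$. By Pinsker's inequality, the objective at this value of $Y$ is at least
$$p/50-\eta_*\,p\ln(e/p)\ge\iota/100 .$$
Such values of $Y$ therefore have total probability at most $\delta$. ∎

## C Analysis of Conditioning

### C.1 Posterior Expectations Have Low Degree

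Let $\theta\in[\kappa,1-\kappa]^n$ and $x\sim p_\theta$. Fix an integer $D\ge1$ and $u\in(0,1/8]$. Put $\rho=u^2/2$ and $\zeta=2^{-20D}$. Lemmas C.1–C.5 assume that the prior is $(T,\iota)$-flat, where
$$T=\lceil8(D+1)/u^2\rceil,\qquad\iota=(4n)^{-16D}.\tag{2}$$

Norms and inner products refer to the joint law of $(\theta,x)$. Extend a function $G(\theta,x)$ multilinearly in $x$, and let $\partial_S$ differentiate in the variables $x_j$ for $j\in S$. Then $G=\sum_SG_S$ is an orthogonal decomposition, where
$$G_S=(\partial_SG)|_{x=\theta}\prod_{j\in S}(x_j-\theta_j),\qquad \mathbb E_\theta G_S^2=v_S\,\big((\partial_SG)|_{x=\theta}\big)^2,\qquad v_S=\prod_{j\in S}\theta_j(1-\theta_j).$$
Write
$$G^{(k)}=\sum_{|S|=k}G_S,\qquad t_k(G)=\Big\|\sum_{l\ge k}G^{(l)}\Big\|,\qquad\|G\|_*=\max_{0\le k\le D+1}2^kt_k(G).$$

**Lemma C.1.** For every real function $f$ of $T$ samples, there is $c$ in the range of $f$ such that $(\mathbb E_\theta f-c)^2\le4\mathrm{Var}_\theta f$ outside a set of $\theta$ of probability at most $2\iota$.

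*Proof.* Let $c$ be a median of $f$ under the marginal law. By flatness, each of the events $\{\Pr_\theta(f>c)\ge3/4\}$ and $\{\Pr_\theta(f<c)\ge3/4\}$ has probability less than $\iota$. Outside them, both $\Pr_\theta(f\le c)$ and $\Pr_\theta(f\ge c)$ exceed $1/4$. Chebyshev's inequality gives the claim. ∎

**Lemma C.2 (Polynomial correction).** Let $f=f(x)$ satisfy $|f|\le1$. Let $\mathcal D$ be a family of sets of size at most $D$ that is closed under taking subsets. There is a polynomial $P=\sum_{S\in\mathcal D}c_S\prod_{j\in S}x_j$, not depending on $\theta$, such that $R=f-P$ satisfies
$$b_k\le\sum_{i\ge1}\rho^i(b_{k+i}+o_{k+i})+\zeta\qquad(0\le k\le D).\tag{3}$$
Here $b_k=\sum_{S\in\mathcal D,|S|=k}\|R_S\|^2$ and $o_k=\sum_{S\notin\mathcal D,|S|=k}\|f_S\|^2$. Moreover, $R_S=f_S$ for $S\notin\mathcal D$.

*Proof.* The last claim holds because $\partial_SP=0$ for $S\notin\mathcal D$.

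Choose the coefficients in order of decreasing $|S|$. The function $\partial_SR+c_S$ involves only coefficients of strict supersets of $S$. Evaluate it at the mean of $T$ samples, and let $c_S$ be the constant that Lemma C.1 gives for this statistic. By multilinearity, the statistic has mean $\partial_SR(\theta)+c_S$ and variance
$$\sum_{S'\supsetneq S}T^{-|S'\setminus S|}\,v_{S'\setminus S}\,(\partial_{S'}R(\theta))^2 .$$
Multiplying the bound of Lemma C.1 by $v_S$ and averaging over $\theta$ gives
$$\|R_S\|^2\le4\sum_{S'\supsetneq S}T^{-|S'\setminus S|}\|R_{S'}\|^2+2\iota\|R\|_\infty^2.\tag{4}$$

Next, $|c_S|\le2^D+\sum_{S'\supsetneq S}|c_{S'}|$. Downward induction gives $|c_S|\le2^D(2n)^{D-|S|}$, and so $\|R\|_\infty\le3(4n)^D$.

Sum (4) over $S\in\mathcal D$ of size $k$. The last terms total at most $18\iota(4n)^{3D}\le\zeta$. A set of size $k+i$ is counted at most $\binom{k+i}i\le(D+1)^i$ times, and $4((D+1)/T)^i\le\rho^i$. ∎

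**Lemma C.3.** Let $I\subseteq[n]$ and $G=G(\theta,x_I)$, with $|G|\le1$. Then $f=\mathbb E[G\mid x_I]$ satisfies $\|f\|_*\le2\|G\|_*+1$.

*Proof.* Fix $1\le k\le D+1$ and put $t=t_k(f)$. Apply Lemma C.2 to the subsets of $I$ of size less than $k$. Then $o_l=0$ for $l<k$, and $\sum_lo_l=t^2$. Downward induction in (3) gives
$$b_l\le(2\rho)^{k-l}t^2+2\zeta\qquad(l<k).$$

Since $R$ is a function of $x_I$, we have $\langle R,G-f\rangle=0$. Its components of degree at least $k$ are those of $f$. Therefore
$$t^2=\sum_{l\ge k}\langle f^{(l)},G^{(l)}\rangle+\sum_{l<k}\langle R^{(l)},G^{(l)}-f^{(l)}\rangle .$$
We have $\|R^{(l)}\|\le u^{k-l}t+\sqrt{2\zeta}$ for $l<k$. Also, $\|G^{(l)}-f^{(l)}\|\le\min\{1,\,2^{-l}(\|G\|_*+\|f\|_*)\}$. As $\sum_{i\ge1}(2u)^i\le1/3$,
$$t^2\le t\,2^{-k}\big(\tfrac43\|G\|_*+\tfrac13\|f\|_*\big)+(D+1)\sqrt{2\zeta}.$$
For $a,b\ge0$, the inequality $t^2\le at+b$ implies $t\le a+\sqrt b$. By the choice of $\zeta$,
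$$2^kt\le\tfrac43\|G\|_*+\tfrac13\|f\|_*+\tfrac23 .$$
This also holds for $k=0$, since $\|f\|\le\|G\|$. Maximize over $k$ and rearrange. ∎

### C.2 Posterior Covariance

Fix disjoint sets $I,J\subseteq[n]$. For $G=G(\theta,x_I)$ define the resampling operator
$$\mathsf QG=\mathbb E\big[\,\mathbb E[G\mid x_I,x_J]\;\big|\;\theta,x_I\big].$$
For each fixed $x_I$, it is self-adjoint and positive semidefinite on $L^2$ of the posterior, and it fixes constants.

**Lemma C.4.** Let $g=g(\theta)\in[0,1]$ and $\bar g=\mathbb E[g\mid x_I]$. For every $m\ge0$,
$$e_m:=\|\mathsf Q^mg-\bar g\|\le u^m+2^{m+3-D}.$$

*Proof.* Conditioning on $(\theta,x_I)$ deletes the components $G_S$ with $S\not\subseteq I$, so it does not increase $\|\cdot\|_*$. Since $\|g\|_*\le1$, Lemma C.3 gives $\|\mathsf Q^mg\|_*\le2^{m+1}-1$ and $\|\bar g\|_*\le3$. Hence
$$t_{D+1}(\mathsf Q^{m+1}g-\bar g)\le2^{m+2-D}.$$

Let $f=\mathbb E[\mathsf Q^mg\mid x_I,x_J]-\bar g$. Then $|f|\le1$ and $\|f\|\le e_m$. Apply Lemma C.2 to the subsets of $I$ of size at most $D$. Summing (3) over $k$ and rearranging gives
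$$\sum_kb_k\le u^2e_m^2+2(D+1)\zeta .$$

The function $\mathbb E[f\mid\theta,x_I]=\mathsf Q^{m+1}g-\bar g$ is orthogonal to all functions of $x_I$, including $P$. Thus
$$e_{m+1}^2\le\|\mathbb E[f-P\mid\theta,x_I]\|^2=\sum_kb_k+t_{D+1}(\mathsf Q^{m+1}g-\bar g)^2 .$$
It follows that $e_{m+1}\le ue_m+2^{m+3-D}$. Induction from $e_0\le1$ finishes the proof. ∎

Let $\mu_j=\mathbb E[\theta_j\mid x_I]$, and define
$$\lambda(x_I)=\max\Big\{\mathrm{Var}\Big(\sum_{j\in J}z_j\theta_j\,\Big|\,x_I\Big):\ \sum_{j\in J}\mu_j(1-\mu_j)z_j^2=1\Big\}.$$

**Lemma C.5.** Given $a,\delta'\in(0,1)$, take
$$u=a/8,\qquad m=\lceil\log_{16}(8n/(\kappa a\delta'))\rceil,\qquad D=\lceil m+3+m\log_2(1/u)\rceil .$$
Under (2), $\Pr(\lambda(x_I)>a)\le\delta'$.

*Proof.* Fix $x_I$ with $\lambda=\lambda(x_I)>a$, and let $z$ attain the maximum. Put $g=\sum_jz_j(\theta_j-\mu_j)$. In this paragraph all moments are conditional on $x_I$. We have $\mathbb Eg^2=\lambda$. The variable $\sum_jz_jx_j$ has covariance $\lambda$ with $g$, and variance at most $1+\lambda$. So
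$$\mathbb E[g\,\mathsf Qg]=\mathrm{Var}(\mathbb E[g\mid x_J])\ge\frac{\lambda^2}{1+\lambda}.$$
Jensen's inequality for the spectral measure of $g$ gives
$$\mathbb E(\mathsf Q^mg)^2\ge\lambda\Big(\frac{\lambda}{1+\lambda}\Big)^{2m}\ge a(a/2)^{2m}.$$
On the other hand $\sum_jz_j^2\le2/\kappa$, so Cauchy–Schwarz gives
$$\mathbb E(\mathsf Q^mg)^2\le\frac2\kappa\sum_{j\in J}\mathbb E(\mathsf Q^m\theta_j-\mu_j)^2 .$$

By Lemma C.4 and the choice of $D$, the average of the right side over $x_I$ is at most $8nu^{2m}/\kappa$. Markov's inequality gives $\Pr(\lambda>a)\le8n\,16^{-m}/(\kappa a)\le\delta'$. ∎

### C.3 Proof of Theorem 4.2

**Parameters.** Put $p=\alpha\delta/8$. Choose an integer $t_0=O(\Lambda_0)$ with $(4/5)^{t_0}\le p/4$, and let $\Delta=\alpha/(3t_0)$. Choose $\ell=O(\Lambda_0^3/\alpha^2)$ with $2e^{-\ell\Delta^2/2}\le p/32$.

Regard $x$ and $\ell$ fresh samples as one vector of $n=(\ell+1)N$ bits, whose mean vector repeats $\theta$. Set $a=1/(2+2\ln n)$ and $\delta'=p/(32n)$. Take $u,m,D$ from Lemma C.5, take $T,\iota$ from (2), and let $K=T(\ell+1)$. The enlarged prior is then $(T,\iota)$-flat. We have $D=O(\Lambda_0^2)$ and $T=O(\Lambda_0^4)$, so $K$ and $\iota$ have the stated sizes.

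**The fresh samples remove little variance.** Let $G(\theta,x_I)$ be an indicator. Reveal the $\ell N$ fresh bits in uniformly random order. Let $V_k$ be the expected conditional variance of $G$ given $x_I$ and the first $k$ revealed bits.

Given the past, revealing bit $j$ lowers the conditional variance in expectation by
$$\frac{\mathrm{Cov}(G,\theta_j)^2}{\mu_j(1-\mu_j)}\le1 .$$
By Cauchy–Schwarz, the sum of these terms over the unrevealed bits is at most $\lambda\,\mathrm{Var}(G)$. Here $\lambda$ is defined with the currently revealed and unrevealed sets. These sets are independent of $\theta$ and of the bits, so Lemma C.5 applies:
$$V_k-V_{k+1}\le\frac{aV_0}{\ell N-k}+\delta'.$$
Summing over $k$ gives
$$V_{\ell N}\ge V_0/2-p/32.\tag{5}$$

**Tails.** Let $c(x_I)$ be a conditional median of $F$, and put $p_t=\Pr(F-c\ge t\Delta)$. For $t\ge1$, let $G$ indicate this event. Its conditional probability is at most $1/2$, so $V_0\ge p_t/2$.

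Let $\hat F$ be the average of $f(x_I,\cdot)$ over the fresh samples. Predict $G$ by the indicator of $\hat F-c\ge(t-\frac12)\Delta$. The prediction is correct unless $|\hat F-F|\ge\Delta/2$ or $(t-1)\Delta\le F-c<t\Delta$. By Hoeffding's inequality,
$$V_{\ell N}\le p_{t-1}-p_t+p/32 .$$
Together with (5), this gives $p_t\le\frac45(p_{t-1}+p/16)$. Hence $p_{t_0}\le p/2$. The lower tail is symmetric, so $\Pr(|F-c|\ge\alpha/3)\le p$.

Finally,
$$|\mathbb E[F\mid x_I]-c|\le\alpha/3+\Pr(|F-c|\ge\alpha/3\mid x_I).$$
By Markov's inequality, this exceeds $2\alpha/3$ with probability at most $3p/\alpha$. The total failure probability is at most $p+3p/\alpha\le\delta$. ∎

## D Analysis of the Factored Markov Games

### D.1 Parameters and Few Players

Set
$$\alpha=\frac{\varepsilon}{10H^2},\qquad\delta_1=\frac{\alpha\delta}{16MH\tilde A^H},\qquad B=\Big\lceil\frac{\ln(4/\delta_1)}{\alpha^2}\Big\rceil,\qquad\beta=\frac{\delta}{24HMdB},$$
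$$\tau=\Big\lceil\frac{\ln^2(1/\beta)}\beta\Big\rceil,\qquad\gamma=\frac{\ln(1/\beta)}\tau,\qquad\kappa=\frac\beta{\tau\tilde S}.$$
Then $N\le HMd\tau\tilde S$, and all means lie in $[\kappa,1/2]$. Take $K,\iota$ from Theorem 4.2 with parameters $(\kappa,\alpha,\delta_1)$. Its $\Lambda_0$ is $O(\Lambda)$.

**Lemma D.1.** An $\varepsilon$-Nash equilibrium can be learned with probability $1-\delta$ from $O(H^4\varepsilon^{-2}(M\ln(\tilde S\tilde A)+\ln(HM/\delta)))$ sweeps.

*Proof.* This is the standard argument. Each sweep determines one next state for every $(h,s,\boldsymbol a)$. Let $\hat P_h$ be the empirical law of these next states. Compute a Markov perfect equilibrium of $\hat P$, with values $\hat V$.

The values $\hat V_{h+1}$ are independent of the step-$h$ draws. Hoeffding's inequality and a union bound give $|(\hat P_h-P_h)\hat V_{h+1,i}|\le\varepsilon/(2H)$ for all $(h,i,s,\boldsymbol a)$. By telescoping, every deviation earns at most $\mathbb E\hat V_{1,i}+\varepsilon/2$, and the policy itself earns at least $\mathbb E\hat V_{1,i}-\varepsilon/2$. ∎

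If $M\le1+(2/\alpha)\ln B$, Lemma D.1 proves Theorem 4.1 with its second term. We therefore assume from now on that
$$(1-\alpha/2)^{M-1}\le1/B.\tag{6}$$

### D.2 High Probability Events

Each of the following events fails with probability at most $\delta/8$.

- **The posterior given $Y$ is flat.** By Proposition B.3, this takes $O(\Lambda^{28}/\alpha^2)$ records.
- **The sweeps suffice to build all records.** Each source needs a Poisson number of draws, with mean $\xi=O(\Lambda^{29}/\alpha^2)$. This number exceeds $2\xi+t$ with probability at most $e^{-t}$. So $O(H^4\Lambda^{29}/\varepsilon^2)$ sweeps suffice. Below we analyze the learner with unlimited draws.
- **The $B$ stored records are clean.** This means that each source has at least one draw, no slot with two draws, and no mark. The failure probability is at most $HMdB(e^{-\gamma\tau}+\tau\gamma^2+\tau\tilde S\kappa)\le\delta/8$.

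Define the *virtual process* by running Algorithm 1 but taking each next state to be the decoded one. In a clean record every source decodes to its first draw, whatever the values of the draws. So on the third event, the virtual process is the real game under every policy.

### D.3 Statistical Guarantees

**Lemma D.2.** For every prior, Algorithm 1 has gap at most $0.9\varepsilon$ with probability at least $1-\delta/2$.

*Proof.* Fix $h$ and $i$. Suppose player $i$ plays $b$ at $y_h$ and the others follow $\sigma$. Let $\omega$ be the resulting law of the joint action, and put
$$f_{y_h,b}(x_h)=\sum_{\boldsymbol a}\omega(\boldsymbol a)V_{h+1,i}(y_h,\boldsymbol a,x_h)\in[0,H].$$
With $w$ and the learner's output fixed, define
$$\mathrm{err}_{h,i}(y_h,b)=\mathbb E^{\rm virtual}[V_{h+1,i}(y_{h+1})\mid y_h,b]-\mathbb E_q[f_{y_h,b}\mid x_{<h}].$$
Call $(y_h,b)$ *bad* if $|\mathrm{err}_{h,i}|>3\alpha H$. The *reference process* for $i$ is the virtual process in which player $i$ acts uniformly at random and the others follow $\hat\pi$.

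*Error from the stored records.* Fix $w,Y,y_h,b$. The first term of $\mathrm{err}_{h,i}$ equals $\sum_{\boldsymbol a}\omega(\boldsymbol a)\varphi(\boldsymbol a,c_h(\boldsymbol a))$. Here $\varphi(\boldsymbol a,l)\in[0,H]$ is the expected next value when record $l$ is used.

Each opponent plays each action with probability at most $1-\alpha/2$. So (6) gives $\sum_{\boldsymbol a}\omega(\boldsymbol a)^2\le1/B$. By Hoeffding's inequality over $c_h$, the first term is within $\alpha H$ of
$$\frac1B\sum_{l=1}^B\sum_{\boldsymbol a}\omega(\boldsymbol a)\varphi(\boldsymbol a,l),$$
except with probability $2e^{-2\alpha^2B}$.

The $B$ summands are independent. Replacing a draw by a fresh one preserves the law of a record, so each summand has mean $\mathbb E_\theta f_{y_h,b}$. Apply Hoeffding's inequality again. The first term of $\mathrm{err}_{h,i}$ is then within $2\alpha H$ of $\mathbb E_\theta f_{y_h,b}$, except with probability $4e^{-2\alpha^2B}\le\delta_1$. This remains true for a random $(y_h,b)$ from the reference process, because given $(w,Y)$ that pair is independent of $c_h$ and of the step-$h$ records.

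*Error from the model.* Fix a flat value of $Y$, and average over the stored records and the functions $c_1,\dots,c_H$. In the reference process, each new array block has its $p_\theta$-law given $\theta$, the past and the current action. Hence $(\theta,y_h,b)$ can be generated in three steps: draw $\theta$ from the posterior, draw $x_{<h}$ from $p_\theta$, and compute $(y_h,b)$ from $x_{<h}$ and an independent seed.

For each seed, apply Theorem 4.2 to $f_{y_h,b}/H$, with $I$ the bits of the steps before $h$. It gives
$$|\mathbb E_\theta f_{y_h,b}-\mathbb E_q[f_{y_h,b}\mid x_{<h}]|\le\alpha H$$
except with probability $\delta_1$.

*All deviations.* Let $Z$ be the sum over $i$ and $h$ of the probability that the reference process for $i$ is bad at step $h$. It is a function of $w$ and the learner's output. We have shown that $\mathbb E[Z\mid Y]\le2MH\delta_1$ for flat $Y$. So $Z\le\alpha\tilde A^{-H}$, except with probability $\delta/8$.

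Under any policy $\mu_i$, each history is at most $\tilde A^H$ times as likely as in the reference process. Since $|\mathrm{err}_{h,i}|\le H$,
$$\sum_h\mathbb E^{\mu_i,\hat\pi_{-i}}|\mathrm{err}_{h,i}|\le3\alpha H^2+\alpha H\le4\alpha H^2 .$$
Let $b_h$ be player $i$'s action at step $h$. On the events of Section D.2, telescoping gives
$$v_i(\mu_i,\hat\pi_{-i})-\mathbb EV_{1,i}=\sum_h\mathbb E\big[Q_{h,i}(y_h,b_h,\sigma_{h,-i})-V_{h,i}(y_h)\big]+\sum_h\mathbb E\,\mathrm{err}_{h,i}.$$
The first sum is zero for $\mu_i=\hat\pi_i$. It is always at most $\alpha H^2$, because $\sigma_{h,i}$ puts weight at least $1-\alpha$ on best responses. The gap is therefore at most $9\alpha H^2=0.9\varepsilon$. The four failure events have total probability at most $\delta/2$. ∎

**Proof of Theorem 4.1.** Let $\mathcal W$ be a finite set of parameters $w$. Associate with each learner that uses the stated number of sweeps its risk vector $(\Pr_w(\text{gap}>0.9\varepsilon))_{w\in\mathcal W}$. These vectors form a convex set, since learners can be mixed.

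Suppose no vector had all entries below $2\delta/3$. A separating hyperplane would give a prior on $\mathcal W$ under which every learner has risk at least $2\delta/3$. This contradicts Lemma D.2. So one learner has risk below $2\delta/3$ on all of $\mathcal W$.

Now let $\mathcal W$ approximate every $w$ to total variation $\eta$ in each source. Moving to the nearby point of $\mathcal W$ changes the law of $n$ sweeps by at most $nHMd\eta$. It changes the gap of any policy by at most $2H^2M\eta$. The number of sweeps does not depend on $\mathcal W$, so we may choose $\eta$ to make these changes at most $\delta/3$ and $0.1\varepsilon$. ∎

## E Proof of Theorem 4.3

In all three games, rewards are paid at step 2 and depend only on the state.

**(a)** Let $\gamma=M^{-1/2}$, and draw independent uniform signs $\chi_j$. Player $j$ chooses $a_j\in\{\pm1\}$, and its next state is Bernoulli$(\frac12+\gamma\chi_ja_j)$. The common reward indicates that more than $M/2$ states equal one. By Hoeffding's inequality, the optimal value is at least $1-e^{-2}$.

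Let $m_j=\mathbb E[\chi_j\mid\text{data}]$ after $n$ sweeps. We use $\mathrm{KL}(\mathrm{Ber}(\frac12+t)\,\|\,\mathrm{Ber}(\frac12))\le4t^2$. It gives $\mathcal I(\chi_j;\text{data})\le8n\gamma^2$, so $\mathbb Em_j^2\le16n\gamma^2$ by Pinsker's inequality.

Given the data and the actions, the next states are independent with means $\frac12\pm\gamma m_j$. Their expected divergence from fair coins is at most $64nM\gamma^4=64n/M$. By Pinsker's inequality again, the expected reward is at most $\frac12+\sqrt{32n/M}\le0.6$. Finally, $1-e^{-2}-0.6>1/4$.

**(b)** Each of $M$ players has two actions, both of which lead to a fair bit. Its reward is that bit. One more player records in its state whether it bets. Abstaining pays $1/2$. Betting pays $1$ if more than $M/2+\sqrt M$ bits equal one, and $0$ otherwise.

In an exact CCE of the empirical model, player $j$ uses only actions with the larger empirical mean $\hat p_j$. The $\hat p_j$ are independent, and Khintchine's inequality gives $\mathbb E\hat p_j\ge\frac12+\frac1{4\sqrt n}$. Since $n\le M/144$, Hoeffding's inequality gives $\sum_j\hat p_j\ge M/2+2\sqrt M$ with probability at least $1-e^{-2}>4/5$.

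On this event, the bet wins in the empirical model with probability at least $1-e^{-2}$. So the last player bets. In the true game the bet wins with probability at most $e^{-2}$, and the gap is at least $\frac12-e^{-2}>\frac13$.

**(c)** The initial local states $s_j$ are independent and uniform on $[M]$. So are hidden values $u_j$. The decoder of player $j$ tests whether $s_j=u_j$, and the next local state is the result. One more player records a guess of whether some test succeeds, and is paid $1$ if it is right. Its best response is always right, so the gap is at least its error probability.

Each simulator call tests one value for each $j$. After at most $M/2$ calls, the number $k$ of values $u_j$ not yet found has expectation at least $M/2$. Given the transcript, the $u_j$ are independent and uniform on sets $U_j$, with $|U_j|\ge M/2$ for those not found.

For a fresh state, the posterior probability that no test succeeds is $p=\prod_j(1-\pi_j)$, where $\pi_j=\mathbf 1[s_j\in U_j]/|U_j|$. Averaging over the state gives
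$$\mathbb E(1-\pi_j)=1-\frac1M,\qquad\mathbb E(1-\pi_j)^2=1-\frac2M+\frac1{M|U_j|}.$$
The second quantity is always at most $1-\frac1M$. It is at most $(1-\frac1M)(1-\frac1{2M})$ when $u_j$ has not been found and $M\ge3$. So the error probability is at least
$$\mathbb E[p-p^2]\ge\Big(1-\frac1M\Big)^M\Big(1-\Big(1-\frac1{2M}\Big)^k\Big)\ge\frac{k}{4M}\,(1-e^{-1/2}).$$
Its expectation over transcripts exceeds $1/25$. ∎
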